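\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Tinf}{T_{\infty}}

\begin{document}

\title{\Large A Critical Path Analysis of Randomized Work Stealing with False Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Cole and Ramachandran's bounds on the number of steals, and the time spent stealing, under randomized work stealing (RWS) with false sharing.

Their main bound is for Type 2 HBP algorithms, a class of balanced recursive algorithms with limited-access variables, linear local space and regular access patterns. As in their proof, the patterns constrain reads of writable data as well as writes. That proof uses a potential built from four level functions, three of which change during the execution. Ours follows one path through the computation: at each join it takes the branch whose final node is the last to \emph{start}. A union bound controls the time this path spends in task queues, and a deterministic count controls the time it spends waiting for blocks.

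The same argument gives their bound for arbitrary series-parallel computations with bounded delay per node. Their runtime bound also follows, provided each stolen task shares $O(1)$ blocks and subproblems shrink fast enough.
\end{abstract}

\section{Introduction}

Under randomized work stealing, a processor with nothing to do takes a task from the queue of a random victim. Blumofe and Leiserson~\cite{BL99} bounded the number of steals by a delay sequence argument. Arora, Blumofe and Plaxton~\cite{ABP01} gave a potential function proof, which Acar, Blelloch and Blumofe~\cite{ABB02} extended to include cache misses. Gu, Napier and Sun~\cite{GNS22} later gave a simple analysis by a union bound over the paths of the computation. None of these treats false sharing, in which processors delay one another by using different words of one block.

Cole and Ramachandran~\cite{CR11,CR13} bounded the steals in the presence of false sharing, even when competing requests for a block are served unfairly. Their main result is for the Hierarchical Balanced Parallel (HBP) algorithms of~\cite{CR11b}. For example, for a balanced tree computation of size $n$ and blocks of $B$ words, charging the worst delay to every node of a path gives $O(B\log n)$ cache misses. They show that the scheduler behaves as if the total were $O(B+\log n)$. To do so they let the levels in the potential of~\cite{ABB02} change as accesses complete. They prove that each level function remains monotone along the dag, and use a case analysis to cover the delays that lower no level. We know of no other approach to this result.

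The difficulty is as follows. A stolen task ends by writing its result on its victim's stack. This write can be held up by tasks stolen from deeper in the victim's computation, whose results go into the same block. The usual critical path follows the branch that finishes last, so it may run through the delayed task and collect such a delay at level after level.

We follow the branch whose final node starts last. Once that node has started, the deeper tasks in both branches are over, and they can no longer compete. With this choice the delay on the path can simply be counted. No potential, phases or levels are needed, and tree computations and recursive computations are handled together.

The union bound in Section~\ref{sec:rws} is in the style of~\cite{BL99,GNS22}. Three ideas are taken from~\cite{CR11}: the steals from one stack lie along a path; a block moves only about as often as stolen tasks use it; and regular array accesses conflict only near the leaves of a tree. We prove the versions we need in Lemmas~\ref{lem:moves}, \ref{lem:window} and~\ref{lem:array}. The new ingredients are the choice of path and the count in Lemma~\ref{lem:delay}. No earlier result is assumed.

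\section{Computation Model}

We use the model of~\cite{CR11}. A computation is a fixed series-parallel dag $D$ whose nodes perform $O(1)$ operations each. Every \emph{fork} node is followed by a left and a right \emph{branch}, which meet at a \emph{join} node. A \emph{path} always runs from the first node of $D$ to the last. The maximum number of nodes on a path is $\Tinf$, so there are at most $2^{\Tinf}$ paths.

Each of the $p$ processors has a queue. At a fork, a processor puts the right branch at the bottom of its queue and enters the left branch. On finishing the left branch it takes the right branch back, unless this has been stolen. A join is executed by the processor that reaches it last. A processor without work makes steal \emph{attempts} until one succeeds. Each attempt picks another processor uniformly at random, independently of the past, and tries to take the top of its queue.

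An attempt takes $O(s)$ time, and at least $s$ time if it succeeds. It fails only if the queue is empty or someone else takes the branch. Thus a branch that is at the top of the victim's queue when an attempt begins leaves the queue within $O(s)$ time. A branch that leaves a queue starts within $O(s)$ time. Subject to the stated bounds, all timing may be chosen by an adversary who sees the past.

\begin{observation}\label{obs:queue}
Let $f$ be a fork.
\emph{(a)} A branch lying beneath the right branch of $f$ in a queue was forked within the left branch of $f$.
\emph{(b)} If the right branch of $f$ is not stolen, nothing is stolen from within its left branch.
\end{observation}
\begin{proof}
While the right branch is in the queue, nothing beneath it can be stolen. During this time the owner executes the left branch by itself, and it takes the right branch back as soon as it is done.
\end{proof}

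\subsection{Cache and Block Misses}

Memory is divided into blocks of $B$ words, and each processor has a private cache. An operation on cached data takes $O(1)$ time and a cache miss takes $O(b)$ time, where $1\le b\le s$.

The accesses to a block take effect in some order. An access is a \emph{move} of the block if the preceding access was made by a different processor. An access is \emph{contended} if it overlaps in time with another processor's access to the same block, and one of the two is a write. An uncontended access takes $O(b)$ time. Contended accesses may be served in any order, but, as in~\cite[Section 4]{CR11}, waiting is bounded by the number of moves:
\begin{quote}
(M) If a contended access is pending throughout an interval in which its block moves $k$ times, then the interval has length $O(b(k+1))$.
\end{quote}

\subsection{The Main Results}\label{sec:results}

Say that a computation has \emph{steal bound} $h$ if, for every $\lambda\ge0$, with probability at least $1-2^{-\lambda}$ there are $O(p(h+\lambda))$ successful steals and all attempts together take $O(ps(h+\lambda))$ time. Setting $\lambda=ah$ gives the form used in~\cite{CR11}: $O(p(1+a)h)$ steals with probability at least $1-2^{-ah}$.

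In the recursive algorithms we consider, a call of size $m$ makes at most $c$ successive collections of parallel calls, each call having size at most $r(m)$. Here $c\ge1$ is a constant, and $r$ is a nondecreasing integer function with $0\le r(m)\le(1-\gamma)m$ for a constant $\gamma>0$. For input size $n$, put $n_0=n$ and $n_{i+1}=r(n_i)$, and define
\[
Y(0)=0,\qquad Y(m)=m+c\,Y(r(m)),\qquad
\Lambda(n)=\sum_{i\ge0}c^i\,Y(\min\{n_i,B\}).
\]
The function $Y$ is nondecreasing and $Y(m)\ge m$. Unrolling the recurrence $O(1)$ times shows that $Y(O(m))=O(Y(m))$. We say that the recursion \emph{shrinks fast} if $c\,r(m)\le(1-\gamma')m$ for a constant $\gamma'>0$ and all large $m$. In that case $Y(m)=O(m)$.

We prove three results.

\smallskip\noindent
1. A series-parallel computation in which no node is delayed by more than $E$ cache misses has steal bound $(1+\frac bsE)\Tinf$. This is Theorem~\ref{thm:general} here and Theorem 5.1 in~\cite{CR11}.

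\smallskip\noindent
2. The main result: a Type 2 HBP algorithm obeying the constraints of Section~\ref{sec:constraints} has steal bound $\Tinf+\frac bs\Lambda(n)$. This is Theorem~\ref{thm:hbp}. With the evaluation of $\Lambda$ in Corollary~\ref{cor:values}, it gives the bounds of Theorems 6.1--6.3 in~\cite{CR11}.

\smallskip\noindent
3. If, in addition, each stolen task shares $O(1)$ blocks and the recursion shrinks fast, then the runtime bound of Theorem 6.4 in~\cite{CR11} holds. This is Theorem~\ref{thm:time}.

\section{Bounding Block Moves}

\subsection{Algorithmic Constraints}\label{sec:constraints}

\begin{definition}\label{def:hbp}
A \emph{tree} is a computation described by a binary tree. Each internal vertex is a fork together with its join, and the two branches are given by its children. The leaves are either single nodes (a \emph{BP computation}) or recursive calls (a \emph{collection}). Trees are \emph{balanced}: sibling subtrees have the same number of vertices, up to a constant factor.

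A \emph{call} $\mu$ of size $|\mu|=m$ consists of a first node, a sequence of $O(1)$ trees of height $O(m)$, and a last node. At most $c$ of the trees are collections, and their calls have size at most $r(m)$. A \emph{Type 2 HBP algorithm} of size $n$ is a call of size $n$. A \emph{BP algorithm} is the case with no collections, for which we take $r=0$.
\end{definition}

Calls and subtrees are the \emph{tasks}; a leaf of a collection counts as a call. Every node is the first or last node of exactly one task, its \emph{own} task.

The variables of a task occupy one word each and form its \emph{segment}. They are accessed only by nodes within the task. The segment of a subtree has $\Theta(1)$ words, including bookkeeping such as the flag for its join. The segment of a call of size $m$ has $\Theta(m)$ words, forming $O(1)$ arrays and $O(1)$ scalars; for the outermost call, $O(m)$ words suffice.

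A segment is pushed on a stack when its task starts and popped when the task ends. The outermost call and each stolen task receive a new stack, made of fresh blocks. Every other task uses the stack of its parent. Thus at any time a stack holds the segments of a chain of nested tasks. A node \emph{belongs} to the stack of its own task. The nodes belonging to a stack run one at a time, and the processor running them can change only at the join that follows a stolen task.

The read-only input and the output arrays lie in blocks of their own. We count the output as part of the outermost call's segment, and picture it at the bottom of the first stack.

\begin{property}[Limited access]\label{prop:limited}
Each variable other than the input is accessed $O(1)$ times.
\end{property}

\begin{property}[Local variables]\label{prop:local}
If a node accesses the segment of a subtree $\tau$ and does not belong to $\tau$'s stack, then it is the last node of $\tau$'s right child.
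\end{property}

\begin{property}[Arrays]\label{prop:array}
Suppose that a vertex of a tree $T$ accesses an array $A$ of a call $\mu$. (Here the first and last nodes of a call count as one-vertex trees of that call.) Then one of the following holds, and in cases (b) and (c), $T$ is a tree of $\mu$ or of a call made by $\mu$.
\begin{itemize}
\item[(a)] $A$ is not written while $T$ runs.
\item[(b)] The only vertices of $T$ that access $A$ are leaves.
\item[(c)] The accesses are \emph{regular}. That is, an interval of $A$ is divided into slots of $\Theta(1)$ words, one for each vertex of $T$, in inorder. A vertex accesses only its own slot and those of its children. While a subtree runs, no node outside it accesses its slots.
\end{itemize}
\end{property}

\begin{remark}
These are the hypotheses used in~\cite[Section 6]{CR11}. The bounds on heights and segment sizes are top-dominance with linear local space. The rule that a call returns its results by a final, regular BP computation is an instance of (c).

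In~\cite{CR11} the access rules are worded in terms of writes. However, reads are delayed too, and the proof there applies the rules to both. It uses the facts that a stolen subtree reaches the tree variables on its victim's stack only in its last node, and that array conflicts arise only in the bottom $O(\log B)$ levels of a tree. We have therefore stated Properties~\ref{prop:local} and~\ref{prop:array} for all accesses. We make no claim about unrestricted reads of writable data.
\end{remark}

\subsection{Analysis of a Stack Block}

Stack space is reused, so limited access does not bound the number of accesses to a block. But only the tasks that suffer steals matter. The next two lemmas adapt the ideas behind Lemmas 4.1 and 4.4 of~\cite{CR11}.

\begin{definition}
A task is \emph{split} if some task strictly inside it is stolen. An \emph{event} at a block $\beta$ is an access to a split task's variable in $\beta$, or the pop of a split task's segment that meets $\beta$.
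\end{definition}

An unsplit task is executed by a single processor. We assign each pop event to one of the segment's variables in $\beta$. By Property~\ref{prop:limited}, each variable then accounts for $O(1)$ events.

\begin{lemma}\label{lem:moves}
Suppose that some segment meeting $\beta$ stays on its stack throughout an interval $J$. If there are $e$ events at $\beta$ in $J$, then $\beta$ moves at most $2e+1$ times in $J$.
\end{lemma}
\begin{proof}
Take two consecutive accesses to $\beta$ in $J$, made by different processors. It suffices to show that one of them is an event, or that an event lies between them.

If neither is an event, they access the segments of unsplit tasks $\tau_1$ and $\tau_2$ that use the same stack but different processors. So after $\tau_1$ ends and before $\tau_2$ starts, the stack changes hands at a join that follows a stolen task. At that moment every task on the stack is split. Consider the highest segment then meeting $\beta$. Either it is the top segment, which this join pops, or it covers the last word of $\beta$. In both cases it is popped before $\tau_2$'s segment is pushed, and this pop is an event.
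\end{proof}

\begin{lemma}\label{lem:window}
Let $\tau$ be a call of size $m$, or a subtree of one of the trees of such a call. Over the whole execution, the split tasks strictly inside $\tau$ place $O(Y(\min\{m,B\}))$ variables in the $B$ words that follow $\tau$'s segment on its stack.
\end{lemma}
\begin{proof}
Consider only the split tasks that use this stack. A subtree has at most one such child: if its right child is stolen, that child uses another stack, and otherwise its left child is unsplit, by Observation~\ref{obs:queue}(b). So in each tree these tasks form a chain, which includes at most one call. Hence a call of size $k$ contributes $O(k)$ variables of its own and of its subtrees, and at most $c$ further calls. By induction it contributes $O(Y(k))$ variables in all.

Now restrict attention to the $B$ words. There are $O(1)$ chains directly in $\tau$. The subtree segments of a chain are disjoint, so they contribute $O(\min\{m,B\})$ variables. Let $\nu$ be the call ending the chain, if any. If its segment has at least $B$ words, then $m=\Omega(B)$, the segment contributes at most $B$ variables, and everything above it is out of range. Otherwise $|\nu|=O(\min\{m,B\})$, and the first paragraph applies to $\nu$.
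\end{proof}

\section{The Analysis of RWS Along a Path}\label{sec:rws}

In this section $D$ is any series-parallel dag. A node becomes \emph{ready} when all its predecessors have ended.

\begin{definition}\label{def:critical}
The \emph{critical path} of an execution is traced backward from the last node of $D$. At each join it goes to the predecessor that \emph{started} later, with ties broken arbitrarily. For a node $v$ on this path, with successor $v^+$ on the path, let $I_v$ be the interval from the start of $v$ until $v^+$ is ready. For the last node, $I_v$ is the interval in which it runs. The \emph{critical delay} is $L=\sum_v|I_v|$.
\end{definition}

A single node $u(v)$ runs throughout $I_v$. If $v^+$ is a join, $u(v)$ is the predecessor of $v^+$ that ends last, which started no later than $v$. Otherwise $u(v)=v$. The intervals $I_v$ are disjoint. Between two of them, a branch beginning with a node of the path is in a queue or on its way to a processor.

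\begin{lemma}\label{lem:rws}
For every $\lambda\ge0$, with probability at least $1-2^{-\lambda}$, all steal attempts together take $O(pL+ps(\Tinf+\lambda))$ time.
\end{lemma}
\begin{proof}
Order the attempts by starting time, breaking ties by processor number. An attempt \emph{hits} the branch, if any, that is at the top of its victim's queue when it begins.

Fix any path $P$. Call an attempt \emph{eligible} if, when it begins, some queue holds a branch whose first node is on $P$, and the top of this queue has not yet been hit. At most one queue holds such a branch, since the nodes of $P$ are totally ordered. By Observation~\ref{obs:queue}(a), the top of this queue is the right branch of a fork on $P$. The eligible attempts that pick the queue in question therefore hit distinct right branches of forks on $P$, and there are at most $\Tinf$ of them.

Let $X_i=1$ if the $i$th eligible attempt picks that queue or does not exist, and let $X_i=0$ otherwise. Given $X_1,\dots,X_{i-1}$, we have $X_i=1$ with probability at least $1/p$. For $k=\lceil 2p(2\Tinf+\lambda)\rceil$, Markov's inequality gives
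\[
\Pr[\text{at least $k$ eligible attempts}]
\le 2^{\Tinf}\,\mathbb{E}\bigl[2^{-(X_1+\dots+X_k)}\bigr]
\le 2^{\Tinf}\Bigl(1-\frac1{2p}\Bigr)^{k}
\le 2^{-\Tinf-\lambda}.
\]
So with probability at least $1-2^{-\lambda}$, every path has fewer than $k$ eligible attempts.

Suppose this happens, and let $P$ be the critical path. Its eligible attempts take $O(sk)$ time. Any other attempt begins in some $I_v$, or while a node of $P$ is on its way from a queue to a processor, or between the first hit on the right branch of a fork on $P$ and that branch's departure from its queue. These are at most $3\Tinf$ intervals, of total length $L+O(s\Tinf)$. Extending each by $O(s)$ covers these attempts completely, so each processor spends $L+O(s\Tinf)$ time on them.
\end{proof}

A successful steal takes at least $s$ time. Hence if $h\ge\Tinf$ and $L=O(sh)$ in every execution, then $h$ is a steal bound. In particular, an extra $O(s)$ scheduler delay at each fork, which~\cite{CR11} allows, does not affect any of the steal bounds below.

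\begin{theorem}\label{thm:general}
A series-parallel computation in which every node takes $O(1+bE)$ time, including cache and block misses, has steal bound $(1+\frac bsE)\Tinf$.
\end{theorem}
\begin{proof}
Since $u(v)$ runs throughout $I_v$, we have $L=O((1+bE)\Tinf)$.
\end{proof}

\section{Analysis of HBP Algorithms}

Fix any execution of a Type 2 HBP algorithm that obeys the constraints of Section~\ref{sec:constraints}, and let $P$ be its critical path. A task is \emph{on} $P$ if $P$ passes through it. Let $\widehat P$ consist of the nodes of $P$ and the predecessors of its joins. This set has at most $2\Tinf$ nodes and contains every $u(v)$. The own task of each of its nodes is on $P$ or is a child of a subtree on $P$.

The first lemma is the conflict subtree observation of~\cite{CR11}, applied to $\widehat P$.

\begin{lemma}\label{lem:array}
Let $A$ be an array of a call $\mu$ on $P$. The contended accesses to $A$ by nodes of $\widehat P$ involve $O(1)$ blocks.
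\end{lemma}
\begin{proof}
Set aside the two end blocks of $A$. The accesses covered by Property~\ref{prop:array}(a) are then uncontended. The path crosses $O(1)$ trees of $\mu$ and of the calls made by $\mu$. Each remaining access comes from a vertex of one of these trees, or from the last node of a call that is a leaf of one of them.

Fix such a tree. In it, $P$ descends to a leaf $\ell$, and each vertex $x$ that concerns us is on this descent or is a child of a vertex on it. So $\ell$ lies in the subtree of $x$ or of its parent. By balance, if $x$'s subtree has $k$ vertices, then $x$ is within $O(k)$ of $\ell$ in inorder. Taking $k=1$ shows that only $O(1)$ leaves are involved. This settles case (b) and the last nodes of calls.

In case (c), suppose that $x$'s subtree has more than $KB$ vertices, for a sufficiently large constant $K$. By balance, $x$ has four grandchildren, each with at least $B$ vertices in its subtree. So any block of $A$ that $x$ accesses lies within the slots of $x$'s subtree. While the fork or join of $x$ runs, no other node of that subtree is running, and no node outside it accesses these slots. Hence $x$'s accesses to $A$ are uncontended. The remaining vertices $x$, and their children, are within $O(B)$ of $\ell$ in inorder, so their slots occupy $O(1)$ blocks.
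\end{proof}

\begin{lemma}\label{lem:delay}
In every execution, $L=O(b(\Tinf+\Lambda(n)))$.
\end{lemma}
\begin{proof}
A \emph{wait} is the part of an interval $I_v$ occupied by one contended access of $u(v)$. There are $O(\Tinf)$ waits, they are disjoint, and the rest of the intervals $I_v$ has total length $O(b\Tinf)$. The segment being accessed stays on its stack throughout a wait. So by (M) and Lemma~\ref{lem:moves}, it suffices to show that $O(\Tinf+\Lambda(n))$ events occur during waits at the block being awaited.

The nodes of $\widehat P$ perform $O(\Tinf)$ of these events. Consider any other. Say that it concerns the segment of $\tau'$, and occurs while $u=u(v)$ waits for a variable of $\tau$. Both segments meet the awaited block, so they lie on one stack. There are three cases.
\begin{enumerate}
\item \emph{$u$ belongs to this stack.} Then $u$'s own task is on top, and $u$ is the only node running in it. As $u\in\widehat P$, the task $\tau'$ lies lower on the stack. So $\tau'$ is on $P$.

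\item \emph{$u$ belongs to another stack, and $\tau$ is a subtree.} By Property~\ref{prop:local}, $u$ is the last node of $\tau$'s right child, so $v^+$ is the join of $\tau$. By Definition~\ref{def:critical}, the last nodes of both children of $\tau$ have started when $I_v$ begins. So the only task that can be above $\tau$ on the stack is its left child, and the only node running in that child is its last node, which is in $\widehat P$. Hence $\tau'$ contains $\tau$ and is on $P$.

\item \emph{$u$ belongs to another stack, and $\tau$ is a call.} Then $\tau$ strictly contains $u$'s own task, so $\tau$ is on $P$. Either $\tau'$ contains $\tau$ and is on $P$, or $\tau'$ is strictly inside $\tau$. In the latter case the event's variable lies in the $B$ words following $\tau$'s segment. By Lemma~\ref{lem:window}, there are $O(Y(\min\{|\tau|,B\}))$ such events for each call $\tau$ on $P$.
\end{enumerate}

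It remains to count the events for which $\tau'$ is on $P$. The subtrees on $P$ have $O(\Tinf)$ variables in all. If $\tau'$ is a call, then either the awaited block holds one of its scalars or an end of one of its arrays, or the block lies inside an array of $\tau'$, which is then the array that $u$ is accessing. By Lemma~\ref{lem:array}, this leaves $O(1)$ possible blocks for each call $\tau'$. They hold $O(\min\{|\tau'|,B\})$ of its variables.

Thus the number of events is $O(\Tinf+\sum_\mu Y(\min\{|\mu|,B\}))$, where $\mu$ ranges over the calls on $P$. At recursion depth $i$ there are at most $c^i$ such calls, each of size at most $n_i$. So the sum is at most $\Lambda(n)$.
\end{proof}

\begin{theorem}\label{thm:hbp}
A Type 2 HBP algorithm of size $n$ that obeys the constraints of Section~\ref{sec:constraints} has steal bound
\[
h=\Tinf+\frac bs\,\Lambda(n).
\]
In particular, for every $a\ge0$, with probability at least $1-2^{-ah}$ it incurs $O(p(1+a)h)$ successful steals, and its successful and unsuccessful attempts together take $O(ps(1+a)h)$ time.
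\end{theorem}
\begin{proof}
Since $b\le s$, Lemma~\ref{lem:delay} gives $L=O(sh)$. Now apply Lemma~\ref{lem:rws}.
\end{proof}

If several such algorithms are run in sequence, their critical delays add, and so do their steal bounds.

\begin{corollary}\label{cor:values}
Let $i^*$ be the least $i$ with $n_i<B$. In Theorem~\ref{thm:hbp},
\begin{equation}\label{eq:lambda}
\Lambda(n)=O\Bigl(B\sum_{i<i^*}c^i+\sum_{i\ge i^*}\sum_{j\ge i}c^jn_j\Bigr).
\end{equation}
For a BP algorithm, $\Lambda(n)=\min\{n,B\}$. For $n\ge B\ge2$:
\begin{itemize}
\item[\emph{(i)}] if $c=1$, then $h=O(\Tinf+\frac bsB\,i^*)$;
\item[\emph{(ii)}] if $c=2$ and $r(m)\le\sqrt m$, then $h=O(\Tinf+\frac bsB\frac{\log n}{\log B})$;
\item[\emph{(iii)}] if $c=2$ and $r(m)\le m/4$, then $h=O(\Tinf+\frac bs\sqrt{nB})$.
\end{itemize}
\end{corollary}
\begin{proof}
By definition, $\Lambda(n)=Y(B)\sum_{i<i^*}c^i+\sum_{i\ge i^*}c^iY(n_i)$, and $c^iY(n_i)=\sum_{j\ge i}c^jn_j$. This gives~\eqref{eq:lambda} if $i^*=0$. It also does so if $c=1$, as then $Y(B)=O(B)$. Otherwise $B\le n_{i^*-1}$, so $Y(B)\le B+cY(n_{i^*})$; and $\sum_{i<i^*}c^i\le c^{i^*}$. Replacing $Y(B)$ by $B$ therefore loses at most $c$ times the term $c^{i^*}Y(n_{i^*})$, and~\eqref{eq:lambda} follows.

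For a BP algorithm, $r=0$ and $Y(m)=m$. In (i)--(iii) the recursion shrinks fast, so
\[
\sum_{i\ge i^*}c^iY(n_i)=O\Bigl(\sum_{i\ge i^*}c^in_i\Bigr)=O(c^{i^*}Y(n_{i^*}))=O(c^{i^*}B).
\]
Hence $\Lambda(n)=O(B\sum_{i\le i^*}c^i)$, which gives (i). Finally, $n_{i^*-1}\ge B$ implies $2^{i^*}\le2\log n/\log B$ in (ii), and $2^{i^*}\le2\sqrt{n/B}$ in (iii).
\end{proof}

Equation~\eqref{eq:lambda} gives the general bound of~\cite[Corollary 6.1]{CR11}, and (i)--(iii) are the three cases of~\cite[Theorem 6.3]{CR11}.

\section{Algorithm Runtimes}

To bound the runtime we must also count the delays off the critical path. List the nodes in their sequential order, and cut the list at both ends of every stolen task. Each resulting \emph{fragment} belongs to one stack and is run by one processor. Let $W$ and $Q$ be the sequential operation and cache miss counts. Let $Q+C(S,n)$ bound the misses that the fragments would incur if each ran alone from an empty cache, in any execution with at most $S$ steals.

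All further delay is \emph{block wait}. It falls on an access that is contended, or whose block was written by another processor since the fragment last used it. As in~\cite[Section 4]{CR11}, it costs $O(b)$ for each move of the block while the access is pending, the access itself included.

Say that a stolen task $\tau$ \emph{shares} a block if, between the fork and join enclosing $\tau$, the block is accessed both from inside and from outside $\tau$, with at least one write.

\begin{lemma}\label{lem:wait}
Under the hypotheses of Theorem~\ref{thm:hbp}, if there are at most $S$ steals and each stolen task shares $O(1)$ blocks, then the total block wait is $O(bS\,Y(B))$.
\end{lemma}
\begin{proof}
Suppose that an access to $\beta$ by a fragment $F$ suffers block wait. The cause is an access made during $F$ by a node $u'$ that belongs to another stack. Let $\tau_0$ be the task for which $F$'s stack was created. If $u'$ is outside $\tau_0$, put $\tau=\tau_0$. Otherwise $u'$ lies in a task $\tau$ stolen from a fork that belongs to $F$'s stack. This fork precedes the delayed access, and the matching join follows it, since that join comes after $u'$ and begins a new fragment. In both cases $\tau$ is stolen and shares $\beta$. Charge the delay to the pair $(\tau,\beta)$.

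There are $O(S)$ pairs. The delays charged to one pair fall on the nodes of two stacks, between the fork and join enclosing $\tau$. So it suffices to show that $\beta$ moves $O(Y(B))$ times in this period. As $\beta$ is accessed from outside $\tau$, any variable that $\tau$ accesses in it belongs to a task strictly containing $\tau$. Fix such a task $\rho$; it runs throughout the period. While it runs, $\beta$ holds at most $B$ variables of $\rho$ and the tasks beneath it on the stack. By Lemma~\ref{lem:window}, $\beta$ holds a total of $O(Y(B))$ variables of split tasks above $\rho$. Now apply Lemma~\ref{lem:moves}.
\end{proof}

\begin{theorem}\label{thm:time}
Under the hypotheses of Theorem~\ref{thm:hbp}, suppose that each stolen task shares $O(1)$ blocks and that the recursion shrinks fast. Let $S=\Theta(p(1+a)h)$ be the bound on steals in that theorem. Then with probability at least $1-2^{-ah}$ the runtime is
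\[
O\Bigl(\frac Wp+\frac{bQ}{p}+\frac{b\,C(S,n)}{p}+\frac Sp\,(s+bB)\Bigr).
\]
Without fast shrinkage, the same bound holds with $Y(B)$ in place of $B$.
\end{theorem}
\begin{proof}
Together the processors spend $O(W)$ time on operations and $O(b(Q+C(S,n)))$ on cache misses. They spend $O(sS)$ on steal attempts by Theorem~\ref{thm:hbp}, and $O(bS\,Y(B))$ on block wait by Lemma~\ref{lem:wait}. Divide the sum by $p$, and recall that fast shrinkage gives $Y(B)=O(B)$.
\end{proof}

The two additional hypotheses are not listed in the statement of~\cite[Theorem 6.4]{CR11}. Its proof uses a block wait of $O(B)$ misses per steal, which that paper obtains under these hypotheses; see properties (i) and (iv) in its Section 2.2, and its Lemma 4.4. Theorem~\ref{thm:hbp} needs neither.

\end{document}
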